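# Minimax Rates for Adaptive Enrichment under a Population-Shift Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive enrichment trials change whom they enroll, and regularized designs limit this change through a divergence from a baseline population. With continuous covariates, the design of Shao, Gong, Shen and Wei (2026) targets an exponentially tilted mean of the conditional average treatment effect (CATE), for which they give no estimation theory. We determine how accurately this target can be estimated by any sequential design whose trial population has Rényi divergence of order $\alpha\in(1,\infty]$ at most $\log B$ from the baseline. We assume bounded outcomes, a known uniform baseline on $[0,1]^d$, a tilt by the CATE with a fixed penalty, and a CATE of known Hölder smoothness $s$.

We obtain the minimax rate up to constants for all $s,d,\alpha$ and all $B$ bounded away from one. A two-stage design that never uses interim outcomes attains it. For a fixed budget, root-$N$ estimation is possible exactly when $s\ge d\min\{1/4,(\alpha-1)/(2\alpha)\}$. Adaptation can improve the rate polynomially: under a fixed $\chi^2$ budget and $s<d/4$, the optimal error is $N^{-6s/(d+8s)}$, against $N^{-4s/(d+4s)}$ for the best nonadaptive design. Finally, for $s<d/4$, the smallest Kullback–Leibler shift that permits root-$N$ estimation has exact order $N^{-2s/d}\log N$.

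## 1 Introduction

### 1.1 Motivation and contribution

Randomized controlled trials with adaptive enrichment use interim data to revise their enrollment criteria. The enrolled population then drifts away from the population for which conclusions are wanted. Shao et al. (2026) control this drift with a Kullback–Leibler (KL) penalty, and take as their estimand the average treatment effect (ATE) in the optimally enriched population. They prove root-$N$ asymptotic normality for two subgroups. They also propose a version for continuous covariates, without guarantees, and leave the comparison of KL with other discrepancy measures to future work.

These two open points are connected. With continuous covariates the estimand is a nonlinear functional of the CATE, and nonlinear features are learned by comparing subjects with similar covariates. A trial can recruit such subjects deliberately, but only by shifting its population. The measure of shift therefore determines how well the estimand can be learned. We solve this problem for the whole Rényi family, assuming bounded outcomes, a known uniform baseline and known smoothness.

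On the methodological side, we give two designs. *Matched enrichment* recruits Stage 2 subjects near Stage 1 subjects. *Cluster enrichment* recruits groups of subjects in randomly chosen small regions. Neither uses outcomes to decide enrollment.

On the theoretical side, we make three contributions.

1. The better of these two designs is minimax optimal among all sequential designs within the budget, including those that revise enrollment and randomization after every outcome (Theorem 1). The main tool is an information bound for adaptive enrollment with one term for each design (Lemma 1).
2. We find the minimax rate for nonadaptive enrollment (Theorem 2). Comparing the two rates shows exactly when interim adaptation helps (Corollary 1).
3. For $s<d/4$, no analysis of a bounded exponential tilt is root-$N$ accurate. Redirecting $O(N^{1-2s/d})$ subjects restores that rate at a KL cost of order $N^{-2s/d}\log N$, and no design does so at a smaller order of cost (Theorem 3).

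### 1.2 Literature review

Enrichment with continuous covariates has mostly been studied as a testing problem (Simon and Simon, 2013; Stallard, 2023). Rosenblum et al. (2020) optimize two-stage designs for prespecified subgroups. Wang and Zhang (2026) study estimation error under a KL-regularized regret budget in bandits with finitely many arms. Their targets are linear contrasts, so the difficulty studied here does not arise. Whitehouse et al. (2025) use softmax functionals for inference from independent observations, and require nuisance estimates that converge faster than $N^{-1/4}$.

The closest rate results concern integral functionals under passive sampling. The rate $N^{-4s/(d+4s)}$ and the threshold $s=d/4$ go back to Bickel and Ritov (1988), Birgé and Massart (1995), and Kerkyacharian and Picard (1996). Robins et al. (2008) and Liu et al. (2021) treat regression and causal functionals. Our formula returns this classical rate when $\alpha=\infty$ and $B$ is fixed. From this literature we borrow random-bump priors, Taylor expansion about a pilot estimator, and the truncation of multiscale products. The last device also goes back to Smolyak (1963).

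When the design points can be chosen freely, replication is known to help. Nested simulation attains the parametric rate for the variance of a conditional expectation (Sun et al., 2011) and for other nested expectations (Giles and Goda, 2019). Our cluster design uses the multilevel allocation idea of Heinrich (2001) and Giles (2008). Exact replication, however, has infinite divergence from a continuous baseline. Adaptive sampling is also known to help with sparse signals (Castro, 2014), whereas it does not improve the rate for estimating a Hölder regression function itself (Castro et al., 2005).

To our knowledge, the rates under a divergence budget, the polynomial gain from adaptation, and the exact KL cost are new.

## 2 Problem setup for enrichment with a shift budget

Let $Q$ be the uniform distribution on $[0,1]^d$. Integrals, densities and $L^p$ norms refer to $Q$. Subject $i\le N$ has covariates $X_i$, treatment $D_i\in\{0,1\}$ and outcome $Y_i=Y_i(D_i)$. The CATE is $\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$.

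Fix a penalty $\lambda>0$ and a Stage 1 fraction $\kappa\in(0,1)$, and treat $\kappa N$ as an integer. With the utility $g=\tau$, the oracle design of Shao et al. maximizes

$$M(P)=\mathbb E_P[\tau(X)]-\lambda\,\mathrm{KL}(P\|Q).$$

The maximizer has density proportional to $e^{\tau/\lambda}$. The ATE in the resulting two-stage population is

$$\theta=\kappa\int\tau+(1-\kappa)\frac{\int\tau e^{\tau/\lambda}}{\int e^{\tau/\lambda}}.\tag{1}$$

We keep this estimand and allow any sequential design. Let $\mathcal F_0$ contain the investigator's external randomization, and let $\mathcal F_i$ also contain the first $i$ observations. Given $\mathcal F_{i-1}$, the design draws $X_i$ from a density $w_i$ of its choice and assigns $D_i$ by any known rule. The outcome is then drawn from the law of $Y(D_i)$ given $X=X_i$. Enrollment is *nonadaptive* if every $w_i$ is $\mathcal F_0$-measurable, which permits randomized eligibility criteria.

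The *trial population* $\bar P$ has density $\bar w=N^{-1}\sum_iw_i$. For $\alpha\in(1,\infty]$, put

$$a=\frac{\alpha}{\alpha-1}\quad(a=1\text{ if }\alpha=\infty),\qquad \bar a=\max\{a,2\}.$$

The Rényi divergence of order $\alpha$ of $\bar P$ from $Q$ is $a\log\|\bar w\|_\alpha$. A design has *budget* $(\alpha,B)$ if, under every outcome law in the model,

$$\Big(\mathbb E\int\bar w^{\alpha}\Big)^{1/\alpha}\le B^{1/a}.\tag{2}$$

For $\alpha=2$, this says $\mathbb E\,\chi^2(\bar P\|Q)\le B-1$. For $\alpha=\infty$, it means $\bar w\le B$ almost surely. The KL divergence is the limit of the Rényi divergence as $\alpha\downarrow1$.

**Remark 1 (The exponential-tilting design).** Suppose that outcomes lie in $[-1,1]$, that the Stage 1 estimate of $\tau$ is clipped to $[-2,2]$, and that the estimated tilt is applied to new arrivals from $Q$ by rejection sampling. The Stage 2 density then lies between $e^{-4/\lambda}$ and $e^{4/\lambda}$. This design has budget $(\infty,e^{4/\lambda})$, which is far more restrictive than a bound on KL.

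## 3 Proposed enrichment designs

In this section, we motivate the two designs through the leading nonlinear term $\int\tau^2$. The calculations here are informal. The exact designs and their analysis are in Supplementary Sections S3 and S4.

Both designs assign treatment with probability $1/2$, so $Z_i=2(2D_i-1)Y_i$ has conditional mean $\tau(X_i)$. Write $\beta=s/d$ and divide the covariate space into $k$ equal cubes, called *cells*. Ignoring structure finer than the cells causes a bias of order $k^{-2\beta}$. The budget allows enrollment probability of order $(Bq)^{1/a}$ on a set of baseline probability $q\le1/B$.

### 3.1 Matched enrichment

**Stage 1.** *Enroll from $Q$.*

**After Stage 1.** *Designate about $N$ subjects as anchors and mark their cells. The marked cells have baseline probability about $N/k$.*

**Stage 2.** *Place enrollment probability of order $(NB/k)^{1/a}$ on the marked cells, and spread the rest according to $Q$.*

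**After Stage 2.** *Average the products of $Z$ over anchors and their new neighbors.*

The design produces about $N(NB/k)^{1/a}$ pairs. Balancing variance against squared bias gives the resolution

$$K_{\rm m}=(N^{a+1}B)^{1/(1+4a\beta)},\qquad\text{equivalently}\qquad K_{\rm m}^{4\beta}=N(NB/K_{\rm m})^{1/a}.\tag{3}$$

### 3.2 Cluster enrichment

**Before the trial.** *At each dyadic resolution $k$, choose some cells at random, taking fewer at finer resolutions.*

**Stages 1 and 2.** *Enroll Stage 1 from $Q$. In Stage 2, recruit about $k^{2\beta}$ subjects from each chosen cell.*

**After Stage 2.** *Estimate the change in the functional between consecutive resolutions, and add the changes.*

One cell can receive about $N(B/k)^{1/a}$ subjects. For $\alpha\le2$, the finest affordable resolution is therefore

$$K_{\rm c}=(N^{\bar a}B)^{1/(1+2\bar a\beta)},\qquad\text{equivalently}\qquad K_{\rm c}^{2\beta}=N(B/K_{\rm c})^{1/\bar a}.\tag{4}$$

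For $\alpha>2$, the resolution (4) is reached by enrolling from a random set of baseline probability about $1/B$.

### 3.3 Generalization to the tilted estimand

A pilot estimate reduces (1) to finitely many integrals $\int\omega\tau^r$ with known bounded weights $\omega$. These involve groups of $r$ nearby subjects, and matching cannot in general supply enough such groups at resolution $K_{\rm m}$. We therefore recruit an anchor's partners from nested cells of different sizes, and reduce the number of anchors when necessary. Section S4 shows that every resulting term is either negligible or as easy as the quadratic term.

## 4 Theoretical investigation

In this section, we show that the calculations above give the minimax rates. There are three main conclusions. First, matching and clustering together exhaust what sequential enrollment can achieve. Second, the order of the divergence determines the smoothness needed for root-$N$ estimation. Third, under KL a vanishing shift suffices at every positive smoothness.

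**Assumption 1 (Outcome model).** The potential outcomes lie in $[-1,1]$. The derivatives of $\tau$ up to order $\lceil s\rceil-1$ are bounded by $L$. Those of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$. Here $s,L>0$ are known.

**Assumption 2 (Budget).** The budget may depend on $N$ and satisfies $B\ge B_0$ for a constant $B_0>1$.

No smoothness is required of the control outcome. Let $\mathcal R_N(\alpha,B)$ be the minimax root mean squared error (RMSE) for $\theta$ under Assumption 1. The infimum is over all designs satisfying (2) and all possibly randomized estimators. Define $\mathcal R_N^{\rm na}(\alpha,B)$ in the same way for nonadaptive enrollment.

All statements are for sufficiently large $N$. Constants, including those in $\lesssim$ and $\asymp$, may depend on $s,d,L,\lambda,\kappa,\alpha,B_0$, but not on $N$ or $B$.

### 4.1 Information available to an adaptive design

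Let $k$ be a power of $2^d$, with cells $I_1,\dots,I_k$. Fix a nonzero smooth function $\psi$ with compact support in $(0,1)^d$ and $|\psi|\le1$, which changes sign under $x_1\mapsto1-x_1$. Let $\psi_j$ be its copy on $I_j$, with the same height. Set

$$h=c_0k^{-\beta},\qquad\tau_\xi=2h\sum_j\xi_j\psi_j,\qquad\xi\in\{-1,0,1\}^k.$$

Let outcomes take values $\pm1$, with $\mathbb E[Y(1)\mid X]=-\mathbb E[Y(0)\mid X]=\tau_\xi(X)/2$. Assumption 1 holds if $c_0\le1/2$ is small enough.

Draw the $\xi_j$ independently and symmetrically, each nonzero with probability $1/2+\delta$. Denote the resulting law of the trial data by $\mathbb P_\delta$. Put $A_j=N\int_{I_j}\bar w$, and call a cell *occupied* if it contains some $X_i$.

**Lemma 1 (Information under adaptive enrollment).** *For every sequential design and $0<\delta\le1/4$,*

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\delta)\le C\delta^2\,\mathbb E_0\sum_{j=1}^k\Big[\underbrace{\min\{h^4A_j^2,\ h^2A_j\}}_{\rm(i)}+\underbrace{h^4A_j\mathbf 1\{I_j\text{ occupied}\}}_{\rm(ii)}\Big],\tag{5}$$

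*where $C$ is universal. If this divergence is at most $1/8$ and $k\delta^2\ge32$, then every estimator has worst-case RMSE at least $c_1\delta h^2$, for a constant $c_1>0$.*

Term (i) is the information obtained by concentrating enrollment in a cell. Term (ii) is the information obtained by returning to a cell that already holds a subject. Under nonadaptive enrollment, the expectation of (ii) is at most that of (i). Under adaptive enrollment it can be polynomially larger.

### 4.2 Minimax rates under a Rényi budget

**Theorem 1 (Sequential designs).** *Under Assumptions 1 and 2, for every $\alpha\in(1,\infty]$,*

$$\mathcal R_N(\alpha,B)\asymp N^{-1/2}+\min\Big\{(N^{a+1}B)^{-\frac{2s}{d+4as}},\ (N^{\bar a}B)^{-\frac{2s}{d+2\bar as}}\Big\}.$$

*The rate is attained by a design with at most one interim analysis, which uses covariates only. Each of its enrollment densities satisfies $\|w_i\|_\alpha\le B^{1/a}$ surely.*

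**Theorem 2 (Nonadaptive enrollment).** *Under the same assumptions,*

$$\mathcal R^{\rm na}_N(\alpha,B)\asymp N^{-1/2}+(N^{\bar a}B)^{-\frac{2s}{d+2\bar as}}.$$

The two expressions in the minimum are $K_{\rm m}^{-2\beta}$ and $K_{\rm c}^{-2\beta}$. The lower bounds need the budget only on average, while the upper bounds obey it for each subject. The rates therefore do not depend on which convention is adopted. Comparing exponents gives the following corollary.

**Corollary 1 (Phase transitions).** *Under Assumptions 1 and 2:*

*(a) With or without adaptation, RMSE $O(N^{-1/2})$ is attainable if and only if $B\gtrsim N^{d/(4s)-\bar a/2}$. For fixed $B$, this means $s\ge d/(2\bar a)$.*

*(b) For fixed $B$, adaptation improves the rate if and only if $\alpha<\infty$ and $s<d/\{2\bar a(\bar a-1)\}$. The improvement is then polynomial.*

*(c) For fixed $B$, we have $\mathcal R_N\asymp N^{-\rho}$, where*

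$$\rho=\begin{cases}\dfrac{2(a+1)s}{d+4as},& s\le\dfrac{d}{2\bar a(\bar a-1)},\\[2mm]\dfrac{2\bar as}{d+2\bar as},&\dfrac{d}{2\bar a(\bar a-1)}\le s\le\dfrac d{2\bar a},\\[2mm]\dfrac12,& s\ge\dfrac d{2\bar a}.\end{cases}$$

For $\alpha<2$ there are two transitions: from matching to clustering, and from clustering to the parametric rate. They merge at $s=d/4$ when $\alpha\ge2$. Table 1 illustrates the dependence on $\alpha$.

**Table 1.** Exact rate exponents for a fixed budget and $s/d=1/16$.

| Order $\alpha$ | Nonadaptive | Sequential | An optimal design |
|---|---|---|---|
| $\infty$ | 1/5 | 1/5 | Passive sampling |
| $2$ | 1/5 | 1/4 | Matched |
| $3/2$ | 3/11 | 2/7 | Matched |
| $4/3$ | 1/3 | 1/3 | Cluster |
| $8/7$ | 1/2 | 1/2 | Cluster |

### 4.3 The Kullback–Leibler cost of root-$N$ estimation

By Remark 1 and Theorem 1, every estimator under the clipped exponential-tilting design has worst-case RMSE $\gtrsim N^{-4s/(d+4s)}$ when $s<d/4$. The next theorem identifies how much the design must change.

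**Theorem 3 (Exact order of the KL cost).** *Suppose that Assumption 1 holds with $s<d/4$, and fix $W\ge1$. Constants may also depend on $W$.*

*(a) Enroll Stage 1 from $Q$, and let $P^0$ be any Stage 2 law computed from Stage 1, with density in $[1/W,W]$. There are a law $P^1$, drawn before the trial, and a weight $\gamma\lesssim N^{-2s/d}$ with the following property. The design with Stage 2 law $P^{(2)}=(1-\gamma)P^0+\gamma P^1$ admits an estimator with worst-case RMSE $\lesssim N^{-1/2}$. Moreover, surely,*

$$\mathrm{KL}(P^{(2)}\|P^0)\lesssim N^{-2s/d}\log N,\qquad M(P^0)-M(P^{(2)})\le CN^{-2s/d}\log N.$$

*(b) Suppose that a sequential design and an estimator have worst-case RMSE at most $C_1N^{-1/2}$. Let $P^{\rm ref}$ be any possibly data-dependent law with density at most $W$. Then, under some outcome law in the model,*

$$\mathbb E\,\mathrm{KL}(\bar P\|P^{\rm ref})\ge cN^{-2s/d}\log N,$$

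*where $c>0$ also depends on $C_1$.*

By convexity of KL, the two parts match when $P^{\rm ref}=\kappa Q+(1-\kappa)P^0$. Taking $P^0$ to be the estimated tilt repairs the design of Shao et al. with a vanishing loss in its own objective. Taking $P^0=Q$ gives the smallest KL shift from the baseline that permits root-$N$ estimation.

## 5 Discussion

The divergence used to regularize enrichment determines the attainable accuracy, the form of the optimal design, and whether an interim analysis improves the rate. When the interim analysis helps, covariates alone are enough.

A small KL shift need not mean easy recruitment, because filling a small cell requires screening many candidates. The case $\alpha=\infty$ is the natural one when screening is costly, since a density bounded by $B$ can be sampled with at most $B$ candidates per subject on average.

Our results concern rates, and the constants in the constructions may be large. We have not treated limit distributions, unknown smoothness, an unknown baseline, a vanishing penalty $\lambda$, or the variance-standardized utility of Shao et al.

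## Supplementary Materials

### S1 Proof of Lemma 1

**Step 1: predictive distributions.** Put $\epsilon_i=(2D_i-1)Y_i\in\{\pm1\}$. Given $\xi$, the past, $X_i\in I_j$ and $D_i$, its mean is $h\xi_j\psi_j(X_i)$. The design factors in the likelihood do not involve $\xi$, so the posterior factorizes over cells.

For one cell, let $\Lambda^\pm=\prod(1\pm h\psi_j(X_i)\epsilon_i)$, the product being over its subjects so far. Let $\bar\Lambda=(\Lambda^++\Lambda^-)/2$. If $\xi_j\neq0$ has prior probability $p$, the posterior mean of $\xi_j$ is

$$\bar\xi(p)=\frac{p(\Lambda^+-\Lambda^-)}{2(1-p+p\bar\Lambda)}.$$

The factor $1-p+p\bar\Lambda$ is at least $\bar\Lambda/2$ at $p=1/2$, and at least $1/4$ at $p=1/2+\delta$. Therefore

$$|\bar\xi(\tfrac12+\delta)-\bar\xi(\tfrac12)|\le8\delta\frac{|\Lambda^+-\Lambda^-|}{\Lambda^++\Lambda^-}=8\delta|\tanh G|,\qquad G=\sum\epsilon_i\operatorname{artanh}(h\psi_j(X_i)).$$

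Two sign variables with means $x,y\in[-1/2,1/2]$ have KL divergence at most $(x-y)^2/(1-y^2)\le\frac43(x-y)^2$. Write $G_{j,i}$ for the value of $G$ in cell $j$ after $i$ subjects have been enrolled. The chain rule gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\delta)\lesssim\delta^2h^2\sum_j\mathbb E_0\sum_i\mathbf 1\{X_i\in I_j\}\min\{1,G_{j,i-1}^2\}.\tag{6}$$

**Step 2: one cell.** Fix a cell $I$ and drop the index $j$. Let $q_i=\int_Iw_i$, so that $A=\sum_iq_i$. Call $i$ *early* if $q_1+\dots+q_i\le h^{-2}$. This event is $\mathcal F_{i-1}$-measurable. The other indices therefore contribute at most $\mathbb E_0[A\mathbf 1\{A>h^{-2}\}]$ to the inner expectation in (6).

Let $e_i$ indicate that $i$ is early and that $I$ was visited before time $i$. It too is $\mathcal F_{i-1}$-measurable. Define

$$V=\sum_ie_i\mathbf 1\{X_i\in I\},\qquad\tilde A=\sum_ie_iq_i\le\min\{A,h^{-2}\}\mathbf 1\{I\text{ occupied}\}.$$

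The difference $V-\tilde A$ is a martingale sum with second moment at most $\mathbb E_0\tilde A$. Hence

$$\mathbb E_0V^2\le2\mathbb E_0\tilde A+2\mathbb E_0\tilde A^2.\tag{7}$$

The increments of $G$ are bounded by $2h$. Given $\mathcal F_{i-1},X_i,D_i$, their means are bounded by $2h^2$. Center the increments counted by $V$, and let $\Xi$ be the maximum absolute value of the resulting martingale. Its quadratic variation is at most $16h^2V$.

Burkholder's inequality (Burkholder, 1973) bounds the fourth moment of a martingale's maximum by a universal constant times the second moment of its quadratic variation. Thus $\mathbb E_0\Xi^4\lesssim h^4\mathbb E_0V^2$.

We have $G_{i-1}=0$ until the cell has been visited. If $e_i=1$, every earlier visit except the first is counted by $V$, so $|G_{i-1}|\le2h+2h^2V+\Xi$. Using $\min\{1,x^2\}\le|x|$, $V\le V^2$ and Cauchy–Schwarz, the early indices contribute at most a constant times

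$$\mathbb E_0\big[V(h^2+h^2V+\Xi^2)\big]\lesssim h^2\mathbb E_0V^2.$$

Insert these bounds and (7) into (6). Both $h^2A\mathbf 1\{A>h^{-2}\}$ and $h^4\tilde A^2$ are bounded by term (i), and $h^4\tilde A$ is bounded by term (ii). This proves (5).

**Step 3: separation.** Let $v$ be the fraction of nonzero $\xi_j$. By the antisymmetry of $\psi$, the estimand equals

$$\Theta(v)=\frac{(1-\kappa)\,v\int2h\psi\sinh(2h\psi/\lambda)}{1+v\int\{\cosh(2h\psi/\lambda)-1\}}.$$

It follows that $\Theta'(v)\ge ch^2$ on $[0,1]$.

If $k\delta^2\ge32$, Chebyshev's inequality puts $v$ within $\delta/4$ of its mean with probability at least $7/8$ under each prior. If the divergence is at most $1/8$, Pinsker's inequality bounds the total variation distance by $1/4$. The test comparing $\hat\theta$ with $\Theta(1/2+\delta/2)$ then has error probabilities summing to at least $3/4$. Under one of the priors, therefore, $|\hat\theta-\theta|\ge ch^2\delta/4$ with probability at least $1/4$. ∎

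### S2 Lower bounds in Theorems 1 and 2

For constant $\tau$ we have $\theta=\tau$. With the sign outcomes above, the trial laws for $\tau\equiv0$ and $\tau\equiv cN^{-1/2}$ have divergence $O(c^2)$ under any design. The two-point argument gives the term $N^{-1/2}$.

Condition (2) bounds by $B$ the power mean of order $\alpha-1$ of $\bar w$ under the probability measure $\mathbb E\int(\cdot)\,\bar w$. It therefore also holds at the order $\bar\alpha=\min\{\alpha,2\}$, whose conjugate is $\bar a$. By averaging over $\xi$, both conditions hold under $\mathbb P_0$.

Use $\min\{x^2,x\}\le x^{\bar\alpha}$ and Jensen's inequality in each cell. The expected sum of the terms (i) is at most

$$(Nh^2)^{\bar\alpha}k^{1-\bar\alpha}\,\mathbb E_0\int\bar w^{\bar\alpha}\le\{Nh^2(B/k)^{1/\bar a}\}^{\bar\alpha}.$$

By (4), this is at most $c_0^{2\bar\alpha}$ when $k\ge K_{\rm c}$.

The union $\mathcal O$ of the occupied cells has $Q(\mathcal O)\le N/k$. By Hölder's inequality, the expected sum of the terms (ii) is

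$$Nh^4\,\mathbb E_0\int_{\mathcal O}\bar w\le Nh^4(NB/k)^{1/a}.$$

By (3), this is at most $c_0^4$ when $k\ge K_{\rm m}$.

Take $\delta=1/4$, $c_0$ small, and $k$ the first power of $2^d$ above $\max\{K_{\rm m},K_{\rm c}\}$. Lemma 1 gives the lower bound in Theorem 1.

Under nonadaptive enrollment, $A_j$ is $\mathcal F_0$-measurable, and $I_j$ is occupied with conditional probability at most $\min\{1,A_j\}$. Term (ii) is then bounded in expectation by term (i). Taking $k$ just above $K_{\rm c}$ gives the lower bound in Theorem 2. ∎

### S3 Building blocks for the upper bounds

**Notation.** All resolutions are powers of $2^d$. Let $\Pi_k$ be the orthogonal projection onto functions that are polynomials of degree less than $s$ on each of the $k$ cells. Let $\Pi_\infty$ be the identity, and put $\tau_k=\Pi_k\tau$. The kernel $\Pi_k(x,x')$ vanishes unless $x$ and $x'$ share a cell. Rescaling and Taylor's theorem give

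$$|\Pi_k(x,x')|\lesssim k,\qquad\|\tau_k\|_\infty\lesssim1,\qquad\|\tau-\tau_k\|_\infty\lesssim k^{-\beta}.\tag{8}$$

Smoothness is used only through (8).

Split Stage 1 into two halves, the *pilot block* and the *anchor block*. Both are enrolled from $Q$ unless stated otherwise. Let $n$ and $b$ be the largest powers of $2^d$ not exceeding $\kappa N/8$ and $B$, respectively. Put $k_0=nb\asymp NB$. The cells at resolution $n$ are called *coarse*.

**Requests.** A *request* $(I,t)$ asks for a batch of $\mathrm{Poisson}(t)$ independent subjects with covariates uniform on the cell $I$. For such a batch and a function $f$, put $\hat\mu(f)=t^{-1}\sum f(X_i)Z_i$. Since $|Z_i|\le2$,

$$\mathbb E\hat\mu(f)=\operatorname{avg}_I(f\tau),\qquad\operatorname{Var}\hat\mu(f)\le4t^{-1}\operatorname{avg}_I(f^2).\tag{9}$$

A list of requests has intensity $\Gamma=\sum t\mathbf 1_I/Q(I)$. Requests of size $t$ in $m$ distinct cells at resolution $k$ have

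$$\int\Gamma=mt,\qquad\|\Gamma\|_\alpha=t\,m^{1/\alpha}k^{1/a}.\tag{10}$$

A block of $N'\asymp N$ subjects drawn independently from a density $w$ can serve any list with $\Gamma\le N'w/2$. To do so, take the first $\mathrm{Poisson}(N'/2)$ subjects. Assign a subject at $x$ to the request $(I,t)$ with probability $2t\mathbf 1_I(x)/\{Q(I)N'w(x)\}$. By Poisson marking, the batches are independent and have the required laws, conditionally on the list and on the earlier data.

The Poisson count exceeds $N'$ with probability at most $e^{-cN}$. In that case we report zero, and a design that needed the batches for its next stage enrolls that stage from $Q$. Our final estimator is bounded, so this event is negligible, and we analyze the exact Poisson version.

Call a list *affordable* if, surely,

$$\int\Gamma\lesssim N,\qquad\|\Gamma\|_\alpha\lesssim NB^{1/a}.$$

A union of boundedly many affordable lists is affordable. Given an affordable list, multiply every $t$ by a small constant $c$, and enroll Stage 2 from

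$$w=1-\gamma+\frac{2c\Gamma}{(1-\kappa)N},\qquad\gamma=\frac{2c\int\Gamma}{(1-\kappa)N}.\tag{11}$$

For small $c$ we have $\gamma\le1$. Since $B\ge B_0>1$, we also have $\|w\|_\alpha\le1+O(c)B^{1/a}\le B^{1/a}$. Thus (11) serves the rescaled list within the budget. Rescaling changes the variance bounds below only by constants, so we suppress it.

**Reduction to polynomial functionals.** Average $\Pi_k(x,X_i)Z_i$ over the pilot block, with $k\asymp N^{1/4}$, and clip the result to $[-2,2]$. Call it $\tilde\tau(x)$. By (8) and Hoeffding's inequality, for each fixed $p$,

$$\sup_x\big(\mathbb E|\tilde\tau(x)-\tau(x)|^p\big)^{1/p}\lesssim N^{-\min\{1,\beta\}/4}.$$

Fix an integer $R\ge2/\min\{1,\beta\}$. For each of $\phi(t)=t$, $te^{t/\lambda}$ and $e^{t/\lambda}$, Taylor expansion at $\tilde\tau(x)$ gives

$$\int\phi(\tau)=\sum_{r=0}^R\int\omega_r\tau^r+\text{remainder}.$$

The weights $\omega_r$ are bounded and determined by the pilot. The remainder has root mean square $O(N^{-1/2})$.

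The estimand (1) is Lipschitz in these three integrals once their estimates are clipped to their known ranges. It therefore suffices to estimate

$$T=\int\omega\tau^r,\qquad1\le r\le R,\quad|\omega|\le1,$$

using requests that do not depend on $\omega$. We condition on the pilot from now on.

Both estimators below use the following fact. Suppose that $m$ cells of a partition are chosen without replacement. Suppose that each chosen cell supplies, independently, an unbiased estimate $\hat T_I$ of the cell average of a function. By the law of total variance, the mean of these estimates is unbiased for the integral of the function, with variance at most $\max_I\mathbb E\hat T_I^2/m$.

**Lemma 2 (Cluster estimator).** *Let $k'=2^dk$. Let each of $H_1,\dots,H_r$ be $\Pi_k$, $\Pi_{k'}$ or $\Pi_{k'}-\Pi_k$, where $H_1$ may also be $\Pi_\infty$ or $\Pi_\infty-\Pi_{k'}$. Choose $m\le k$ cells at resolution $k$ at random, and make $r$ requests of size $t$ in each. Then $\int\omega\prod_jH_j\tau$ has an unbiased estimator with variance*

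$$\lesssim m^{-1}\prod_{j=1}^r\big(\|H_j\tau\|_\infty^2+t^{-1}\big).$$

*Proof.* Fix a chosen cell $I$. For $j\ge2$ and $x\in I$, put $\hat f_j(x)=\hat\mu_j(H_j(x,\cdot)/k)$, using batch $j$. By (8) and (9), it has mean $H_j\tau(x)$ and variance $O(1/t)$.

Put $F=\mathbf 1_I\,\omega\prod_{j\ge2}\hat f_j$ and $\hat T_I=\hat\mu_1(H_1F)$. The operator $H_1$ is an orthogonal projection that preserves support in $I$. Given $F$, the mean of $\hat T_I$ is therefore $\operatorname{avg}_I(F\,H_1\tau)$, and its second moment is at most $(\|H_1\tau\|_\infty^2+4/t)\operatorname{avg}_IF^2$. Take expectations, using the independence of the batches. ∎

For matching, the anchor block serves one request $(I,1)$ in each coarse cell. This list has intensity $n$, so it can be served from $Q$. The first member of each nonempty batch is the cell's *anchor*. Independently across coarse cells, an anchor exists with probability $\pi=1-e^{-1}$, and is then uniform on its cell.

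**Lemma 3 (Matched estimator).** *Let $k_1\ge k_2\ge\dots\ge k_r\ge k_0$, where only $k_1$ may be infinite. Choose $m\le n$ coarse cells at random. For each of their anchors and each $j\ge2$, make a request of size $t_j$ in the anchor's cell at resolution $k_j$. Then $\int\omega\prod_j\tau_{k_j}$ has an unbiased estimator with variance*

$$\lesssim m^{-1}\prod_{j=2}^r(1+t_j^{-1}).$$

*Proof.* Let $(X,Z)$ be the anchor of a chosen cell $I$. On its cell at resolution $k_j$, put $\hat f_j(x)=\hat\mu_j(\Pi_{k_j}(x,\cdot)/k_j)$. Given the anchor, these functions are independent, with means $\tau_{k_j}(x)$ and variances $O(1/t_j)$.

The product $F=\omega\prod_{j\ge2}\hat f_j$ is defined on the anchor's cell at resolution $k_1$. Put $\hat T_I=\pi^{-1}Z\,(\Pi_{k_1}F)(X)$, and put $\hat T_I=0$ if there is no anchor. By self-adjointness,

$$\mathbb E\hat T_I=\operatorname{avg}_I\Big\{\tau\,\Pi_{k_1}\Big(\omega\prod_{j\ge2}\tau_{k_j}\Big)\Big\}=\operatorname{avg}_I\Big(\omega\prod_{j\ge1}\tau_{k_j}\Big).$$

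By (8), $|\hat T_I|$ is at most a constant times the average of $|F|$ over the anchor's cell at resolution $k_1$, or times $|F(X)|$ if $k_1=\infty$. Hence $\mathbb E\hat T_I^2\lesssim\prod_{j\ge2}(1+1/t_j)$. The estimates from different coarse cells are independent. ∎

### S4 Upper bounds in Theorems 1 and 2

We construct a matched design with RMSE $\lesssim N^{-1/2}+K_{\rm m}^{-2\beta}$, and nonadaptive designs with RMSE $\lesssim N^{-1/2}+K_{\rm c}^{-2\beta}$. The latter prove Theorem 2. Taking whichever design has the smaller bound proves Theorem 1.

#### S4.1 The matched design

Let $U$ be the largest power of $2^d$ with $k_0U\le\max\{K_{\rm m},k_0\}$. By (3),

$$(k_0U)^{-2\beta}\lesssim K_{\rm m}^{-2\beta},\qquad U^{1/a}/n\lesssim N^{-1}+K_{\rm m}^{-4\beta}.$$

It is thus enough to achieve bias $O((k_0U)^{-2\beta})$ and variance $O(U^{1/a}/n)$. For $r=1$, apply Lemma 3 with $k_1=\infty$ and $m=n$. Assume now that $r\ge2$.

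Write $U=n^y$. If $U>1$, then $K_{\rm m}\ge n$ and $U^{1/a}\lesssim NK_{\rm m}^{-4\beta}\lesssim n^{1-4\beta}$. For large $N$, this gives

$$y\le a(1-3\beta)\qquad\text{whenever }U>1.\tag{12}$$

We can therefore choose powers of $2^d$, $1=v_0<\dots<v_J=U$, with $v_\ell/v_{\ell-1}\le n^{\beta/r}$ and with $J\ge0$ bounded by a constant. Put $v_{J+1}=\infty$ and

$$\Delta_0=\tau_{k_0},\qquad\Delta_\ell=\tau_{k_0v_\ell}-\tau_{k_0v_{\ell-1}}\quad(1\le\ell\le J+1).$$

Then $\tau=\sum_\ell\Delta_\ell$, and $\|\Delta_\ell\|_\infty\lesssim(k_0v_{\ell-1})^{-\beta}$ for $\ell\ge1$.

Expand $T$ into boundedly many terms $\int\omega\prod_j\Delta_{\ell_j}$, each ordered so that $\ell_1\ge\dots\ge\ell_r$. Write $u_j=v_{\ell_j}=n^{y_j}$ and $\mathcal I=\{j\ge3:\ell_j\ge1\}$. We keep a term if and only if

$$2y_2+\sum_{j\in\mathcal I}(1+y_j)<2y+\beta.\tag{13}$$

**Discarded terms.** If $\ell_2=J+1$, the first two factors already give the bound $(k_0U)^{-2\beta}$.

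Otherwise $y_2\le y$, so the failure of (13) forces $\mathcal I\neq\varnothing$ and $\ell_2\ge1$. Each of the first two factors is then $\lesssim(k_0u_2n^{-\beta/r})^{-\beta}$. Each factor with $j\in\mathcal I$ is $\lesssim(nu_jn^{-\beta/r})^{-\beta}$. The term is therefore at most a constant times

$$k_0^{-2\beta}\,n^{-\beta\{2y_2+\sum_{\mathcal I}(1+y_j)-\beta\}}\le(k_0U)^{-2\beta}.$$

**Cost of the kept terms.** Expanding the differences turns a kept term into at most $2^r$ integrals $\int\omega\prod_j\tau_{k_j}$, with $k_0\le k_j\le k_0u_j$. These inequalities remain true after the $k_j$ are sorted in decreasing order. Apply Lemma 3 to each integral, with

$$t_j=(n/m)^{1/\alpha}u_j^{-1/a}\qquad(j\ge2).$$

Distinct anchors lie in distinct cells. By (10), the requests for a given $j$ satisfy

$$\int\Gamma\le mt_j\le n,\qquad\|\Gamma\|_\alpha\le n^{1/\alpha}k_0^{1/a}=nb^{1/a}.$$

They are affordable for every $m\le n$. It remains to choose $m$.

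**Variance of the kept terms.** If $\mathcal I=\varnothing$, take $m=n$. The variance is $\lesssim u_2^{1/a}/n\le U^{1/a}/n$.

If $\mathcal I\ne\varnothing$, then $U>1$, and (12) and (13) give $3y_3+1<2a(1-3\beta)+\beta$. Since $(2a-1)/3\le\bar a-1\le2a-1/3$, we obtain

$$y_3<\frac{2a-1}3-\Big(2a-\frac13\Big)\beta\le(\bar a-1)(1-\beta).$$

For $j\in\mathcal I$, put $z_j=y_j/(\bar a-1)$. Then $z_j\le\min\{y_j,1-\beta\}\le(1+y_j-\beta)/2$. With (13), this yields

$$y_2+\sum_{j\in\mathcal I}z_j<y.\tag{14}$$

If $a\le2$, take $m=n$. Here $z_j=y_j$, so (14) bounds the variance by a constant times $n^{-1}\prod_{j\ge2}u_j^{1/a}\le U^{1/a}/n$.

If $a>2$, take $m=\lfloor n^{1-z_3}\rfloor\ge1$. Then $(n/m)^{1/\alpha}\ge u_3^{1/a}$, so $t_j\ge1$ for $j\ge3$ and $t_2\ge(u_3/u_2)^{1/a}$. By (14), the variance is at most a constant times

$$n^{z_3-1+(y_2-y_3)/a}=n^{-1+(y_2+z_3)/a}\le U^{1/a}/n.$$

Summing the boundedly many terms completes the analysis of the matched design.

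#### S4.2 The nonadaptive design for $\alpha\le2$

Here $\bar a=a$. We may assume that $2a\beta\le1$. Otherwise, replace $\beta$ by $1/(2a)$: the bounds (8) remain true, and the resulting error bound is already $O(N^{-1/2})$.

Define

$$\Phi_k=\int\omega\{\tau_k^r+r\tau_k^{r-1}(\tau-\tau_k)\}.$$

By (8), $|T-\Phi_k|\lesssim k^{-2\beta}$. With $k'=2^dk$ and $\Delta=\tau_{k'}-\tau_k$,

$$\Phi_{k'}-\Phi_k=\int\omega\Big[r(\tau_{k'}^{r-1}-\tau_k^{r-1})(\tau-\tau_{k'})+\big(\tau_{k'}^r-\tau_k^r-r\tau_k^{r-1}\Delta\big)\Big].$$

This vanishes for $r=1$. For $r\ge2$, the two parts of the bracket are $(\tau-\tau_{k'})\Delta$ and $\Delta^2$, each multiplied by a homogeneous polynomial of degree $r-2$ in $\tau_k$ and $\tau_{k'}$. Every monomial has two factors of size $O(k^{-\beta})$. Lemma 2, with $m_k$ cells and $t=k^{2\beta}$, therefore estimates $\Phi_{k'}-\Phi_k$ without bias and with

$$\text{variance}\lesssim k^{-4\beta}/m_k.\tag{15}$$

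Estimate $\Phi_{k_0}=\int\omega\{r\tau\tau_{k_0}^{r-1}-(r-1)\tau_{k_0}^r\}$ by Lemma 2 with $m=n$ and $t=1$. These requests are affordable by (10), and the variance is $O(1/N)$.

Add the estimated increments for all resolutions $k_0\le k\le K_{\rm c}$, if there are any. Use independent cell choices at different resolutions. The remaining bias is $O(K_{\rm c}^{-2\beta})$.

Since $2a\beta\le1$, we can fix $\nu$ with $4\beta<\nu<\alpha(2\beta+1/a)$. Take $m_k=\lfloor(K_{\rm c}/k)^\nu\rfloor$. The variances (15) sum to at most a constant times

$$K_{\rm c}^{-4\beta}\sum_k(k/K_{\rm c})^{\nu-4\beta}\lesssim K_{\rm c}^{-4\beta}.$$

By (4) and (10), the intensity at resolution $k$ satisfies

$$\|\Gamma_k\|_\alpha\lesssim m_k^{1/\alpha}k^{2\beta+1/a}\le NB^{1/a}(k/K_{\rm c})^{2\beta+1/a-\nu/\alpha}.\tag{16}$$

These bounds sum to $O(NB^{1/a})$.

Because $k\gtrsim NB$, (16) also gives $m_k\lesssim Nk^{-2\alpha\beta}$. Thus $m_k\le n\le k$ for large $N$, as Lemma 2 requires. Finally, $m_kk^{2\beta}$ equals the middle expression in (16) multiplied by $(m_k/k)^{1/a}\lesssim B^{-1/a}$. Hence $\sum_k\int\Gamma_k\lesssim N$. The list is affordable and is drawn before the trial.

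#### S4.3 The nonadaptive design for $\alpha>2$

Here $K_{\rm c}=(N^2B)^{1/(1+4\beta)}$, which is the value of $K_{\rm m}$ at $a=1$. We show that the matched design for $a=1$ can be run without adaptation. That design uses $m=n$ and $t_j=1/u_j$, so each partner request has intensity $t_jk_j\le k_0$.

Before the trial, choose independently and uniformly one of the $b$ cells at resolution $k_0$ inside each coarse cell. Let $E$ be their union. Enroll the pilot block from $Q$, and all other subjects from $w=b\mathbf 1_E$. Every density is bounded by $B$, so the budget holds at every order.

Request the anchors in the chosen cells. These requests have intensity $k_0\mathbf 1_E=nw$, so the anchor block serves them. After averaging over $E$, the anchors are independent and uniform on their coarse cells, as before.

All partner requests lie in $E$ and have total intensity $\lesssim nw$. Stage 2 serves them after the usual constant rescaling. The anchors and batches then have the same joint law as in Section S4.1, and the same error bound follows. ∎

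### S5 Proof of Theorem 3

**(a)** Use the estimator of Section S4.2 with $k_0=n$ and the following allocation. The requests for $\Phi_n$ cover every coarse cell and have intensity $O(n)$. After rescaling, the anchor block serves them.

For $n\le k\le N^{1/(4\beta)}$, take

$$m_k=\lfloor Nk^{-4\beta}(k/n)^\beta\rfloor,$$

which lies in $[1,n]$ for large $N$. The remaining bias is $O(N^{-1/2})$. By (15), the increments have total variance $\lesssim N^{-1}\sum_k(k/n)^{-\beta}\lesssim N^{-1}$. Their intensity satisfies

$$1\le\int\Gamma\lesssim\sum_km_kk^{2\beta}\lesssim N^{1-2\beta},\qquad\|\Gamma\|_\infty\le N^C.$$

Let $P^1$ have density $\Gamma/\int\Gamma$, and take $\gamma\lesssim N^{-2\beta}$ as in (11). The law $(1-\gamma)P^0+\gamma P^1$ serves these requests whatever $P^0$ is. This proves the error bound.

Both $\mathrm{KL}(P^1\|P^0)$ and $\mathrm{KL}(P^1\|Q)$ are $O(\log N)$. Convexity of KL gives $\mathrm{KL}(P^{(2)}\|P^0)\lesssim\gamma\log N$. Concavity of $M$ gives

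$$M(P^0)-M(P^{(2)})\le\gamma\{M(P^0)-M(P^1)\}\le C\gamma\log N.$$

**(b)** Use the priors of Lemma 1, with $k$ the first power of $2^d$ above $C_2N$. The constant $C_2\ge1$ is chosen below. Note that $h^2\le N^{-2\beta}$.

Write $\mathcal K=\mathrm{KL}(\bar P\|P^{\rm ref})$, $p_j=A_j/N$ and $q_j=P^{\rm ref}(I_j)\le W/k$. By data processing,

$$\mathcal K\ge\sum_j\{p_j\log(p_j/q_j)-p_j+q_j\},$$

and each summand is nonnegative. We split the sum in (5) into three groups of cells.

- Suppose that $p_j\le e^2W/k$. Since $\sum_jA_j=N$ and at most $N$ cells are occupied, these cells contribute $O(h^4N^2/k)$.
- Suppose that $e^2W/k<p_j\le N^\beta/k$. The KL summand is at least $p_j$, so these cells have $\sum A_j\le N\mathcal K$. Also $A_j\le N^\beta$, so each contributes at most $h^4(A_j^2+A_j)\le2h^2N^{-\beta}A_j$.
- Suppose that $p_j>N^\beta/k$. For large $N$ the KL summand is at least $\frac12\beta p_j\log N$, so these cells have $\sum A_j\lesssim N\mathcal K/\log N$. Each contributes at most $2h^2A_j$.

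Choose $\delta=2C_1/(c_1h^2\sqrt N)$. Then (5) gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\delta)\le C_3\Big(\frac Nk+\frac{\mathbb E_0\mathcal K}{h^2\log N}\Big),$$

where $C_3$ does not depend on $C_2$. Fix $C_2=\max\{1,16C_3\}$.

Since $0<\beta<1/4$, we have $\delta\to0$ and $k\delta^2\to\infty$. If the divergence were at most $1/8$, Lemma 1 would give a worst-case RMSE of at least $2C_1N^{-1/2}$, contrary to the hypothesis. Therefore

$$\mathbb E_0\mathcal K\ge\frac{h^2\log N}{16C_3}\gtrsim N^{-2\beta}\log N.$$

The left side is an average over outcome laws in the model, so the bound holds for at least one of them. ∎
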